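# Exponential error growth in the one-step algorithm for varying-coefficient expectile models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie, Zhou and Wan compute their local linear estimator of expectile-based Value at Risk by iterating weighted least squares to convergence at a few anchor points, and then moving along a grid with one step per point. This paper determines how fast the error of that algorithm can accumulate. At a fixed expectile level, on any data set with a bounded and well-conditioned local design, the error grows at most exponentially in the number of bandwidths travelled from the anchor. At every level $\theta\le0.022$, exponential growth occurs in a correctly specified model with independent data, two linear coefficient functions, and a volatility function chosen according to the grid and bandwidth. With high probability in this model, full iteration from least squares is exact after two steps, while the propagated estimate remains wrong however many steps are taken. At these levels, for a bandwidth $h\asymp T^{-1/5}$ and a grid of polynomial size with at least $1/h$ points, the number of anchors needed for consistency uniformly over bounded error distributions has exact order $1/(h\log T)$. If the error density is bounded by a large constant $M$, and the grid is coarser than the statistical error, a single anchor becomes safe at a grid size of order $M/\theta$.

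**Key words:** asymmetric least squares, error propagation, expectile, lower bound, one-step estimator, value at risk, varying-coefficient model

## 1 Introduction

Value at Risk (VaR) is a quantile of the return distribution and does not respond to the size of the losses beyond it. The expectiles of Newey and Powell (1987) do respond, and Taylor (2008) and Kuan et al. (2009) developed them into tools for measuring risk. Xie, Zhou and Wan (2014), hereafter XZW, let the coefficients of an expectile regression vary with an index variable and established the limit distribution of a local linear estimator.

That estimator solves a separate nonlinear equation at every point of a grid. XZW therefore adopt a device of Cai et al. (2000). Iterative weighted local least squares (IWLLS) is run to convergence at a few points, which we call anchors. Every other grid point receives a single step, started from the estimate at its neighbour. XZW use five anchors for 200 grid points, and their simulations show practically no loss of accuracy. The theoretical support, which follows Fan and Chen (1999), is that one step from a sufficiently accurate initial value is as good as full iteration. The algorithm, however, feeds each output into the next step, so one must also know whether errors build up.

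Earlier work gives reassuring answers for smooth problems. Robinson (1988) quantified the gain from each additional Newton step. Rosset (2005) showed that one Newton step per grid point follows a smooth solution path with an error quadratic in the spacing. Chernozhukov et al. (2022) justified a similar procedure across quantile levels under regularity conditions on the conditional density. For varying-coefficient expectiles, Dong et al. (2026) avoid reweighting by using stochastic gradients. On the negative side, Newton's method can cycle on a fixed piecewise linear system (Ben Gharbia and Gilbert, 2012; Griewank et al., 2015), even with a positive definite matrix (Armijo et al., 2022). We borrow the idea of a Newton cycle from this literature. These examples do not tell us what happens when the algorithm starts at the exact solution of a correctly specified model and then moves in very small increments.

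This paper gives upper and lower bounds for that situation. Let $h$ be the bandwidth, and suppose the grid spacing is at most $h$. For a bounded, well-conditioned design and a fixed level, travelling a distance $\ell$ from an anchor multiplies the sum of the spacing and the statistical error by at most $\exp\{C(1+\ell/h)\}$. No assumption on the errors or their dependence is needed. For $\theta\le0.022$, we construct a model in which an error of the size of the spacing is multiplied by $\exp(c\ell/h)$, until it reaches a constant. By reflection the same holds for $\theta\ge0.978$. This covers the four levels, 0.0062, 0.0216, 0.9801 and 0.9907, from which XZW form their prediction intervals.

In our model IWLLS works without difficulty from its usual least squares start, so the failure is caused by propagation alone. To our knowledge, neither the exponential bounds nor the resulting requirement on the number of anchors has appeared before. The limit theorems of XZW concern the exact minimizer and are not contradicted.

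Section 2 sets out the model and the algorithm. Section 3 states the bounds and their consequences, and Section 4 describes the example. Assumptions and proofs are collected in the Appendix.

## 2 Model Specification and Computation

### 2.1 Model Framework and the Local Linear Estimator

Fix $\theta\in(0,1/2]$. Let $w(e)=\theta$ for $e>0$ and $w(e)=1-\theta$ for $e\le0$. The observations $(Y_t,X_t,U_t)\in\mathbb R\times\mathbb R^p\times\mathbb R$, $t=1,\dots,T$, follow the varying-coefficient expectile model if

$$Y_t=X_t^\top a(U_t)+\varepsilon_t,\qquad E\{w(\varepsilon_t)\varepsilon_t\mid X_t,U_t\}=0.\tag{2.1}$$

For a kernel $K$ and a point $u\in[0,1]$, write

$$Z_t=\big(X_t^\top,\;X_t^\top(U_t-u)/h\big)^\top,\qquad P_ug=\frac1{Th}\sum_{t=1}^TK\Big(\frac{U_t-u}h\Big)g_t .$$

The local linear estimator $\hat b(u)$ minimizes $P_u\{w(Y-Z^\top b)(Y-Z^\top b)^2\}$. Equivalently, it is the zero of

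$$S_u(b)=P_u\{w(Y-Z^\top b)\,Z\,(Y-Z^\top b)\}.$$

Its target is $b_0(u)=(a(u)^\top,ha'(u)^\top)^\top$, and its first $p$ components are denoted by $\hat a(u)$.

### 2.2 The Propagation Algorithm

One IWLLS step at $u$ maps $b$ to

$$\mathcal I_u(b)=\big[P_u\{w(Y-Z^\top b)ZZ^\top\}\big]^{-1}P_u\{w(Y-Z^\top b)ZY\}.$$

A *run* consists of grid points $u_j=u_0+j\Delta\in[0,1]$, $j=0,\dots,J$, with anchor $u_0$. Runs to the left are handled by reflection. The propagated estimates are

$$\tilde b_0=\hat b(u_0),\qquad \tilde b_j=\mathcal I_{u_j}^{\,k_j}(\tilde b_{j-1}),\quad j=1,\dots,J,\tag{2.2}$$

where the power denotes iteration. The one-step algorithm of XZW has $k_j=1$. All our results allow arbitrary finite $k_j\ge1$, which may depend on the data. Let $\tilde a_j$ be the first $p$ components of $\tilde b_j$, and put

$$\ell=J\Delta,\qquad \bar h=\max(h,\Delta),\qquad D=\max_j\|\tilde b_j-\hat b(u_j)\|,\qquad r_T=h^2+\Big\{\frac{\log(T/\Delta)}{Th}\Big\}^{1/2}.$$

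Here $D$ is the computational error and $r_T$ is the uniform statistical rate.

We write $\mathcal P(M)$ for the class of i.i.d. models (2.1) with smooth coefficients, a bounded nondegenerate design, $|\varepsilon_t|\le1$, and a conditional error density bounded by $M$. The precise conditions are (C.1) and (C.3) in the Appendix. The class $\mathcal P(\infty)$ has no density requirement. The exact estimator attains the rate $r_T$ uniformly over $\mathcal P(\infty)$ (Lemma A.2), and the question is when the algorithm inherits this property.

## 3 Bounds on the Propagated Error

### 3.1 Upper and Lower Bounds

The first result is deterministic. It uses only the definition $\varepsilon_t=Y_t-X_t^\top a(U_t)$, and so applies to dependent data as well.

**Theorem 1** (*Upper bound*) *Suppose that the data satisfy the smoothness and design conditions (C.1) and (C.2), and let*

$$\omega\ \ge\ \Delta+h^2+\max_j\|\hat b(u_j)-b_0(u_j)\|.$$

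*There is a constant $C$, depending only on the kernel and the constants in these conditions, such that the following hold.*

*(a) $D\le\omega\exp\{C(1+\ell/\bar h)/\theta\}$.*

*(b) If $\max_jP_{u_j}I(|\varepsilon|\le C\omega)\le\pi\le\theta/C$, then $D\le C\pi\omega/\theta$.*

Part (b) is the familiar local behaviour of Newton's method. Part (a) rests on a counting argument. To double, the error needs about $\theta Th$ observations with residuals comparable to its current size, and each observation can serve for only a bounded number of doublings. The next theorem shows that the resulting exponential cannot be removed.

**Theorem 2** (*Lower bound*) *Let $0<\theta\le0.022$ and $p=2$, and let $K$ satisfy (C.1). There are positive constants $\gamma,\bar\sigma,c,C$, depending only on $\theta$ and $K$, with the following property. For every $h\le1$ and every run with $\Delta\le\bar\sigma$, there is a model in $\mathcal P(88\theta/\Delta)$ with linear coefficient functions in which, with probability at least $1-C(J+1)e^{-cTh}$:*

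*(a) at every $u_j$, IWLLS started from local least squares equals $\hat b(u_j)$ after two steps;*

*(b) for every choice of $k_1,\dots,k_J$ and every $j\ge1$,*

$$\min\big\{\|\tilde a_j-\hat a(u_j)\|,\ \|\tilde a_j-a(u_j)\|\big\}\ \ge\ \min\big\{\bar\sigma,\ \Delta e^{\gamma j\Delta/\bar h}\big\}.$$

*Given $\theta$ and $K$, the model depends only on $u_0$, $\Delta$ and $\bar h$.*

Thus, for fixed $\theta\le0.022$, $p=2$, $r_T\to0$ and $r_T\le\Delta\le\bar\sigma$, the worst-case computational error over $\mathcal P(\infty)$ lies between $\min(\bar\sigma,\Delta e^{\gamma\ell/\bar h})$ and $C\Delta e^{C\ell/\bar h}$. The failure can also be produced by a single model while the grid is refined.

**Theorem 3** (*Inconsistency in a fixed model*) *Let $0<\theta\le0.022$ and $p=2$. Let $h=h_T$ and $\Delta=\Delta_T$ be given sequences with $\Delta\to0$, $r_T\to0$ and $\bar h\log(1/\Delta)\to0$. Take $u_0=0$ and $J=\lfloor1/\Delta\rfloor$. There is a model in $\mathcal P(\infty)$ with errors $\varepsilon_t=\sigma(U_t)\zeta_t$, where $\sigma$ is continuous and vanishes only at $0$, such that $\max_j\|\hat a(u_j)-a(u_j)\|\to0$ in probability but*

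$$\limsup_{T\to\infty}P\big\{\|\tilde a_j-a(u_j)\|\ge\sigma(u_j)\text{ for all }j\ge1\big\}=1 .$$

For $h\asymp T^{-1/5}$, this covers every growing grid with $\exp\{o(T^{1/5})\}$ points. The conditional error density in Theorem 3 is bounded outside each neighbourhood of the anchor, but not globally.

### 3.2 The Number of Anchors and Grid Points

Now fix $\theta$, let $h\asymp T^{-1/5}$, and use the grid $\{0,1/N,\dots,1\}$, so that $\Delta=1/N$. Assume $N\le T^q$ for some fixed $q$. There are $m$ nonrandom anchors, and each grid point is reached from a nearest anchor. We call the anchors *evenly spaced* if every grid point is within $1/m$ of one. Let $R_T$ be the largest value of $\|\tilde a-a\|$ on the grid, and let $D$ be maximized over all runs.

**Corollary 1** *Let $\theta\le0.022$, $p=2$ and $N\ge1/h$. There are constants $c,C>0$, not depending on $T$, such that the following hold.*

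*(a) With $m\ge C/(h\log T)$ evenly spaced anchors, $R_T\to0$ in probability uniformly over $\mathcal P(\infty)$. With $m\le c/(h\log T)$ anchors, however placed, $\sup_{\mathcal P(\infty)}P(R_T\ge\bar\sigma)\to1$.*

*(b) Suppose that $\Delta\asymp r_T$. If $\liminf mh>0$, evenly spaced anchors give $R_T=O_p(r_T)$ uniformly over $\mathcal P(\infty)$. If $\liminf mh=0$, no placement does.*

**Corollary 2** *Let $m=1$ and $\omega_T=\Delta+r_T/\theta$.*

*(a) There is a constant $C_0$, not depending on $\theta$ or $M$, such that $C_0M\omega_T\le\theta$ implies $D\le C_0M\omega_T^2/\theta$ with probability tending to one, uniformly over $\mathcal P(M)$.*

*(b) Let $\theta\le0.022$ and $p=2$. There is $N_0=N_0(\theta,K)$ such that $N_0\le N\le M/(88\theta)$ implies $\sup_{\mathcal P(M)}P(D\ge\bar\sigma)\to1$.*

With order $1/h$ evenly spaced anchors, the lines fitted at the anchors already estimate the whole curve at the rate $r_T$. In the setting of Corollary 1(b), propagation therefore saves at most a constant factor in the number of fully iterated fits.

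Corollary 2 identifies the role of the density bound assumed by XZW. When $Nr_T\to0$ and $M$ is large, the worst-case error is bounded away from zero for $N_0\le N\le M/(88\theta)$, and is $O\{M/(\theta N^2)\}$ for $N\ge2C_0M/\theta$. For fixed $N$, the model in part (b) is eventually independent of $T$ and satisfies all of XZW's conditions (A.1)–(A.6). For fixed $M$, part (a) supports their algorithm, since $D=o_p\{(Th)^{-1/2}\}$ once $N/(Th)^{1/4}\to\infty$.

**Remark 1:** A standard safeguard removes the exponential growth. Let $g_-$ and $g_+$ be the extreme eigenvalues of $P_u(ZZ^\top)$. Accept $b^+=\mathcal I_u(b)$ if $\|S_u(b^+)\|\le\theta g_-\|S_u(b)\|/(2g_+)$, and otherwise move to $b+S_u(b)/g_+$. By identity (A.1) below, either move multiplies the distance to $\hat b(u)$ by at most $1-\theta g_-/g_+$. Passing to the next grid point adds at most $C\omega$. Under the conditions of Theorem 1, the modified algorithm thus has $D\le C\omega/\theta$ on runs of any length.

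**Remark 2:** The exponents in Theorems 1 and 2 match in $\ell/\bar h$. We have not determined their dependence on $\theta$, nor the largest level at which exponential growth occurs. The example is a worst case with unoptimized constants, and it says nothing about how often the failure arises in financial data.

## 4 An Example with Exponential Growth

**Design:** *Linear coefficients with varying volatility.* Let

$$Y_t=X_t^\top a(U_t)+\sigma(U_t)\zeta_t,\qquad X_t=(1,W_t)^\top,\qquad a(u)=-ud,\quad d=(3,5)^\top.\tag{4.1}$$

The observations are i.i.d., and $U_t$ is uniform on $[-1,2]$ and independent of $(W_t,\zeta_t)$. Put $\lambda=\theta/(1-2\theta)$ and $B=\theta^{-2}$. Given $W$, the law of $\zeta$ is a mixture of uniform distributions. Its *narrow components* have half-width $1/4$ and are listed in Table 1. The remaining probability is spread uniformly over an interval of length $\lambda B$, centred so that $E(\zeta\mid W)=B$.

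*Table 1: The regressor and the narrow components*

| $W$ | Probability of $W$ | Centres, with conditional probabilities in brackets |
|---|---|---|
| $-3$ | $2/71$ | $-20(B-420)\ [\lambda/20]$; $\ -10\ [42\lambda]$; $\ 400\ [1.05\lambda]$ |
| $-1$ | $8/71$ | $-20B\ [\lambda/20]$; $\ 65\ [42\lambda]$ |
| $0$ | $60/71$ | $-20B\ [\lambda/20]$ |
| $3$ | $1/71$ | $-20B\ [\lambda/20]$; $\ 88\ [42\lambda]$ |

Let $\bar\sigma=1/\max|\zeta|$. For Theorem 2, the volatility is

$$\sigma(u)=\min\big\{\bar\sigma,\ \Delta e^{\gamma|u-u_0|/\bar h}\big\}.\tag{4.2}$$

The components at $-10$, $65$ and $88$ create a cycle of length three: giving the wrong weight to one of them moves the fitted line across the next. At the anchor the volatility equals the grid spacing, so moving by one grid point is enough to enter the cycle. The resulting error is only of order $\Delta$. But the size of the cycle is proportional to the local volatility, and the cycle persists when the volatility increases by a small fixed factor per bandwidth. The error is thus carried up to a constant. The component at $400$ is never crossed during propagation. Its purpose is to steer the least squares start to the correct solution.

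## Appendix: Assumptions and proofs of technical results

**Assumptions:** Fix a constant $L\ge6$.

(C.1) The kernel is a bounded symmetric probability density vanishing outside $[-1,1]$, and $h,\Delta\le1$. The function $a$ is twice differentiable, and $\|X_t\|$, $\|a'\|$ and $\|a''\|$ are at most $L$.

(C.2) For some constant $L_1$ and every grid point $u$, the window $[u-h,u+h]$ contains at most $L_1Th$ of the $U_t$, and $P_u(ZZ^\top)\succeq I/L_1$.

(C.3) The observations are i.i.d. and satisfy (2.1) with $|\varepsilon_t|\le1$. On $[-1,2]$, the density of $U_t$ lies between $1/L$ and $L$, and $E(X_tX_t^\top\mid U_t=u)\succeq I/L$.

We use two elementary facts. First, all difference quotients of $e\mapsto w(e)e$ lie in $[\theta,1-\theta]$. Hence

$$S_u(b)=-A\{b-\hat b(u)\},\qquad \theta P_u(ZZ^\top)\preceq A\preceq P_u(ZZ^\top),\tag{A.1}$$

for a symmetric matrix $A$ depending on $b$. Second, under (C.1) and (C.3), let $g$ be a function of one observation with $|g|\le1$. The summands $K\{(U_t-u)/h\}g_t$ are bounded and have variance $O(h)$, so Bernstein's inequality gives

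$$P\{|P_ug-EP_ug|\ge x\}\le2e^{-cThx^2},\qquad0<x\le1.\tag{A.2}$$

**Lemma A.1** *Under the conditions of Theorem 1, put $e_t=|\varepsilon_t|+\omega$. There is a constant $C_1\ge1$ with the following property. If $x\ge\omega$ and $b$ is within distance $x$ of $\hat b(u_j)$ or of $\hat b(u_{j-1})$, then*

$$\|\mathcal I_{u_j}(b)-\hat b(u_j)\|\le\frac{C_1}\theta P_{u_j}\{e\,I(e\le C_1x)\}.$$

**Proof of Lemma A.1:** Write $\hat b=\hat b(u_j)$. Since $\|b_0(u_j)-b_0(u_{j-1})\|\le2L\Delta$, we have $\|\hat b-\hat b(u_{j-1})\|\le(2L+2)\omega$. In either case, therefore, $\|b-\hat b\|\le(2L+3)x$.

Within the window, $\|Z_t\|\le\sqrt2L$. By Taylor's theorem, the exact residual $\hat\varepsilon_t=Y_t-Z_t^\top\hat b$ satisfies

$$|\hat\varepsilon_t-\varepsilon_t|\le L^2h^2/2+\sqrt2L\omega\le C\omega.$$

Using $S_{u_j}(\hat b)=0$, we obtain

$$P_{u_j}\{w(Y-Z^\top b)ZZ^\top\}\,\{\mathcal I_{u_j}(b)-\hat b\}=P_{u_j}\big[\{w(Y-Z^\top b)-w(\hat\varepsilon)\}Z\hat\varepsilon\big].$$

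The matrix on the left is at least $\theta I/L_1$. The two weights on the right can differ only if $|\hat\varepsilon_t|\le|Z_t^\top(b-\hat b)|\le Cx$, which implies $e_t\le C'x$. Finally, $|\hat\varepsilon_t|\le Ce_t$. These bounds give the result. □

**Proof of Theorem 1.** List all the individual steps in (2.2) in the order in which they are performed. Call the distance from the output of a step to the exact estimator at its grid point the *gap* of that step.

(a) Let $n$ be the number of integers $i\ge0$ with $2^i\omega<D$, so that $D\le2^n\omega$. For each such $i$, consider the first step whose gap exceeds $2^i\omega$. Its input is the anchor or an earlier output, so Lemma A.1 applies with $x=2^i\omega$. Let $\mathcal T$ index the observations lying in at least one window of the run. Then

$$1\le\frac{C_1\|K\|_\infty}{\theta Th}\sum_{t\in\mathcal T}\frac{e_t}{2^i\omega}\,I\Big(\frac{e_t}{2^i\omega}\le C_1\Big).$$

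Sum this inequality over $i$. For a fixed $t$, the nonzero terms form a geometric sequence with ratio $1/2$ and first term at most $C_1$. Consequently,

$$n\le\frac{2C_1^2\|K\|_\infty|\mathcal T|}{\theta Th}.$$

The union of the windows is covered by at most $2+\ell/\bar h$ of them. If $\Delta\ge h$, use them all. Otherwise, use every $\lceil h/\Delta\rceil$-th window and the last one. By (C.2), $|\mathcal T|\le L_1Th(2+\ell/\bar h)$, and (a) follows.

(b) Take $C\ge C_1^2$. If all earlier gaps are at most $\omega$, Lemma A.1 with $x=\omega$ bounds the next gap by $C_1^2\pi\omega/\theta\le\omega$. Induction proves the claim. □

**Lemma A.2** *Suppose that $r_T\to0$. With probability tending to one, uniformly over $\mathcal P(\infty)$, condition (C.2) holds and*

$$\max_u\|\hat b(u)-b_0(u)\|\le Cr_T/\theta,$$

*the maximum being over the grid. For any nonrandom $x\ge r_T$, we also have $\max_uP_uI(|\varepsilon|\le x)\le CMx$ with probability tending to one, uniformly over $\mathcal P(M)$. The constants $C$ and $L_1$ depend only on $K$, $L$ and $p$.*

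**Proof of Lemma A.2:** Apply (A.2) and a union bound over at most $1+1/\Delta$ grid points. With probability tending to one, the entries of $P_u(ZZ^\top)$, $P_u\{Zw(\varepsilon)\varepsilon\}$ and $P_uI(|\varepsilon|\le x)$ are all within $Cr_T$ of their means. The same holds for the window counts divided by $Th$.

Let $\mu_2=\int v^2K(v)\,dv$. The first mean is at least $\mu_2I/L^2$, and the mean of a normalized count is at most $2L$. This gives (C.2). The second mean is zero. Since $Y_t-Z_t^\top b_0(u)=\varepsilon_t+O(h^2)$ within the window, it follows that $\|S_u\{b_0(u)\}\|\le Cr_T$, and (A.1) gives the rate. The third mean is at most $2LMx$. Since $|\varepsilon|\le1$ forces $M\ge1/2$, the last claim follows. □

We now analyse the design of Section 4. For $y\in\mathbb R^2$, define the population step

$$\Phi(y)=\big[E\{w(\zeta-X^\top y)XX^\top\}\big]^{-1}E\{w(\zeta-X^\top y)X\zeta\}.$$

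The population least squares coefficient of $\zeta$ on $X$ is $y_{LS}=(B,0)^\top$.

**Lemma A.3** *Let $\theta\le0.022$. The law of $\zeta$ is well defined, its conditional density is at most $88\theta$, and $E\{w(\zeta)\zeta\mid W\}=0$. There are vectors $y_1,y_2,y_3$ with norms in $(29,69)$, and a vector $y_4$, such that for every $\kappa\in[0,1]$,*

$$\Phi(d)=y_1,\quad\Phi(y_1+\kappa d)=y_2,\quad\Phi(y_2+\kappa d)=y_3,\quad\Phi(y_3+\kappa d)=y_1,\tag{A.3}$$

$$\Phi(y_{LS})=y_4,\qquad\Phi(y_4)=\Phi(0)=0.\tag{A.4}$$

*Let $\mathcal Y$ be the set of arguments of $\Phi$ in (A.3) and (A.4). Almost surely, $|\zeta-X^\top y|\ge1/2$ for all $y\in\mathcal Y$, and $w(\zeta-X^\top y_4)=w(\zeta)$.*

**Proof of Lemma A.3:** The narrow components have total probability at most $43.1\lambda<1$. Their centres are all below $B$, since $B>2000$. Let $z$ be the centre of the remaining component and $\pi_0$ its probability. The condition $E(\zeta\mid W)=B$ reads

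$$\pi_0(z-B)=\sum_{\text{narrow}}(\text{probability})\times(B-\text{centre})\ \ge\ \lambda B.$$

Thus the remaining component lies above $B+\lambda B/2>B+1$, and its density is at most $1/(\lambda B)\le\theta$. The components are disjoint, and the narrow ones have density at most $84\lambda\le88\theta$.

Table 1 gives $E\{\zeta I(\zeta\le0)\mid W\}=-\lambda B$ for each value of $W$. Since $w(e)=(1-2\theta)\{\lambda+I(e\le0)\}$, we conclude that $E\{w(\zeta)\zeta\mid W\}=0$.

Consider a vector $y$ such that, for each $W$, the value $X^\top y$ lies between the lowest and highest components and outside all components. Say that $y$ *crosses* a component if that component lies between $0$ and $X^\top y$. Divide the normal equations for $\Phi(y)$ by $1.05\lambda(1-2\theta)/71$. If nothing is crossed, the right side is zero and the matrix is

$$\begin{pmatrix}71&-11\\-11&35\end{pmatrix}+80\begin{pmatrix}1&-3\\-3&9\end{pmatrix}.$$

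In these units, the components at $-10$, $65$, $88$ and $400$ have masses $80$, $320$, $40$ and $2$. Crossing a component with mass $g$, centre $\xi$ and regressor $x$ adds $\operatorname{sign}(\xi)\,gxx^\top$ to the matrix and $g|\xi|x$ to the right side. This yields Table 2.

*Table 2: Normal equations (exact) and their solutions (to two decimals)*

| Crossed | $(A_{11},A_{12},A_{22})$ | Right side | Solution | Fitted values at $W=-3,-1,3$ |
|---|---|---|---|---|
| none | $(151,-251,755)$ | $(0,0)$ | $0$ | $0,\ 0,\ 0$ |
| $-10$ | $(71,-11,35)$ | $(800,-2400)$ | $y_1=(0.68,-68.36)$ | $205.75,\ 69.04,\ -204.40$ |
| $65$ | $(471,-571,1075)$ | $(20800,-20800)$ | $y_2=(58.15,11.54)$ | $23.54,\ 46.61,\ 92.76$ |
| $88$ | $(191,-131,1115)$ | $(3520,10560)$ | $y_3=(27.11,12.66)$ | $-10.86,\ 14.45,\ 65.08$ |
| $65,88,400$ | $(513,-457,1453)$ | $(25120,-12640)$ | $y_4=(57.26,9.31)$ | $29.33,\ 47.95,\ 85.19$ |

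The values of $X^\top d$ at $W=-3,-1,3$ are $-12,-2,18$. Comparing the last column with Table 1 shows that, for all $\kappa\in[0,1]$:

- $d$ and $y_3+\kappa d$ cross only the component at $-10$;
- $y_1+\kappa d$ crosses only the component at $65$;
- $y_2+\kappa d$ crosses only the component at $88$;
- $y_{LS}$ crosses the components at $65$, $88$ and $400$;
- $y_4$ and $0$ cross nothing.

This proves (A.3) and (A.4). The closest approach to a component is made by $y_3$ at $W=-3$, where the distance to $[-10.25,-9.75]$ exceeds $0.6$. □

The next lemma transfers these relations to the sample. Put $\delta=1/10$, and identify $y\in\mathbb R^2$ with $(y^\top,0,0)^\top\in\mathbb R^4$.

**Lemma A.4** *There are constants $\eta\in(0,1/2000)$ and $c,C>0$, depending only on $\theta$ and $K$, such that the following holds in model (4.1). Let $u\in[0,1]$ and $s>0$. Suppose that $0\le\sigma\le2s$ on $[u-h,u+h]$, and that $|\sigma/s-1|\le\eta$ there outside a set $F$ of length at most $\eta h$. Represent $b$ by $z=\{b-b_0(u)\}/s$. Then, with probability at least $1-Ce^{-cTh}$, the matrix $P_u(ZZ^\top)$ is nonsingular and:*

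*(i) $\hat b(u)$ and the local least squares fit are represented by points within $\delta/4$ of $0$ and $y_{LS}$, respectively;*

*(ii) for every $y\in\mathcal Y$, the step $\mathcal I_u$ maps each point within $\delta$ of $y$ to a point within $\delta/4$ of $\Phi(y)$;*

*(iii) if $F$ is empty, the weights used in (ii) are exactly $w(\zeta_t-X_t^\top y)$.*

**Proof of Lemma A.4:** Since $a$ is linear,

$$(Y_t-Z_t^\top b)/s=\{\sigma(U_t)/s\}\zeta_t-Z_t^\top z.$$

In these coordinates, a step is a weighted regression of $\{\sigma(U_t)/s\}\zeta_t$ on $Z_t$. Suppose that $\|z-y\|\le\delta$ and that $U_t$ is in the window but not in $F$. The displayed residual then differs from $\zeta_t-X_t^\top y$ by at most

$$\eta\max|\zeta|+\sqrt{20}\,\delta<1/2,$$

provided that $\eta$ is small. By Lemma A.3 the two have the same sign. This proves (iii).

As $y$ ranges over $\mathcal Y$, only five weight functions $w_y=w(\zeta-X^\top y)$ occur. Add the constant function $1$ to this list. For each of the six, independence and the symmetry of $K$ give

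$$EP_u(w_yZZ^\top)=\tfrac13\operatorname{diag}(1,\mu_2)\otimes E(w_yXX^\top),\qquad EP_u(w_yZ\zeta)=\tfrac13(1,0)^\top\otimes E(w_yX\zeta).$$

These systems are nonsingular. Their solutions are $\Phi(y)$ and, for the constant weight, $y_{LS}$.

By (A.2), with probability at least $1-Ce^{-cTh}$, all these sample moments and $P_uI(U\in F)$ are within $\eta$ of their means. Work on this event. Observations in $F$ have bounded weights, regressors and responses, so they alter the normal equations by $O(\eta)$, whatever their signs. Replacing $\sigma/s$ by $1$ outside $F$ also makes a change of $O(\eta)$. The implied constants do not depend on $\eta$. For small $\eta$ we therefore obtain nonsingularity, statement (ii), and the claim about least squares.

Finally, $S_u\{b_0(u)\}/s$ is the right side of the sample equations at $z=0$, and so is $O(\eta)$. By (A.1), $\|\hat b(u)-b_0(u)\|/s\le\delta/4$ for small $\eta$. □

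**Proofs of Theorem 2 and Theorem 3.** Set $\gamma=\log(1+\eta)$. When $0\le\sigma\le\bar\sigma$, model (4.1) satisfies (C.1) and (C.3). Indeed, $\|d\|<6$, $\|X\|\le\sqrt{10}$, and the least eigenvalue of $E(XX^\top)$ exceeds $0.4$. With the volatility (4.2), we have $\sigma\ge\Delta$, so the model belongs to $\mathcal P(88\theta/\Delta)$.

Put $s_j=\sigma(u_j)$. The function $\log\sigma$ is Lipschitz with constant $\gamma/\bar h$. Hence Lemma A.4 applies at each $u_j$ with $s=s_j$ and $F$ empty, and

$$s_0=\Delta,\qquad s_j\ge\Delta,\qquad|s_{j-1}/s_j-1|\le\eta.\tag{A.5}$$

Work on the event that its conclusions hold at all $J+1$ grid points.

By (A.4), the first step from least squares ends within $\delta/4$ of $y_4$. By part (iii), the second step uses the weights $w(\zeta_t)$. By parts (i) and (iii), these are also the weights at $\hat b(u_j)$. The second step therefore returns $\hat b(u_j)$, which proves Theorem 2(a).

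For part (b), let $z_j=\{\tilde b_j-b_0(u_j)\}/s_j$. Since $b_0(u_{j-1})-b_0(u_j)=\Delta d$, the first input at $u_j$ is represented by

$$\frac{s_{j-1}}{s_j}z_{j-1}+\frac\Delta{s_j}d.\tag{A.6}$$

We claim that every output after the anchor is within $\delta/4$ of one of $y_1,y_2,y_3$.

For $j=1$, we have $\|z_0\|\le\delta/4$. By (A.5), the point (A.6) is within $\delta/4+7\eta<\delta$ of $d$, so the first output is within $\delta/4$ of $y_1$. A further step at the same grid point preserves the claim, by (A.3) with $\kappa=0$. Finally, suppose that $z_{j-1}$ is within $\delta/4$ of $y_i$, where $i\le3$. Then (A.6) is within $\delta/4+70\eta<\delta$ of $y_i+\kappa d$, with $\kappa=\Delta/s_j\in[0,1]$. Equation (A.3) and Lemma A.4(ii) again preserve the claim.

Since $\|y_i\|>29$, both errors in Theorem 2(b) are at least $(29-\delta/2)s_j\ge s_j$. This proves Theorem 2.

For Theorem 3, let $h_i,\Delta_i,\bar h_i$ denote the values along a subsequence $T_i$. Put $\Delta_0=\bar\sigma$ and

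$$\ell_i=\gamma^{-1}\bar h_i\log(\Delta_{i-1}/\Delta_i).$$

Since $\bar h\log(1/\Delta)\to0$, we can choose the subsequence so that $\Delta_i$ and $\bar h_i$ decrease, $\Delta_1<\bar\sigma$, and $h_{i+1}+\ell_{i+1}\le\eta h_i/2$. Define $\sigma(0)=0$ and

$$\sigma(u)=\Delta_i\exp\{\gamma(|u|-h_i)/\bar h_i\}\qquad\text{for }h_i\le|u|\le h_i+\ell_i .$$

Extend $\sigma$ continuously by keeping it constant between these ranges and beyond the outermost one. It is bounded by $\bar\sigma$ and vanishes only at zero.

At sample size $T_i$, let $\sigma_i=\max(\sigma,\Delta_i)$. The function $\log\sigma_i$ is Lipschitz with constant $\gamma/\bar h_i$. Moreover, $\sigma\le\sigma_i$, with equality outside $F=[-\eta h_i/2,\eta h_i/2]$. Thus Lemma A.4 applies with $s_j=\sigma_i(u_j)$, and (A.5) holds.

The induction above used only (A.5) and parts (i) and (ii) of that lemma. It gives $\|\tilde a_j-a(u_j)\|\ge s_j\ge\sigma(u_j)$ for all $j\ge1$, except with probability $C(1+1/\Delta_i)e^{-cT_ih_i}$. This probability tends to zero because $r_T\to0$. Lemma A.2 gives the consistency of $\hat a$. □

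**Proofs of Corollary 1 and Corollary 2.** By Lemma A.2, with probability tending to one uniformly over $\mathcal P(\infty)$, Theorem 1 applies to every run with $\omega=C(\Delta+r_T/\theta)$.

In Corollary 1 we have $\bar h=h$, and evenly spaced anchors give $\ell\le1/m$. Hence

$$R_T\le C_2(\Delta+r_T)\exp\{C_2/(mh)\}$$

for a constant $C_2$. Since $\Delta+r_T=O(T^{-1/5})$, this tends to zero when $m\ge10C_2/(h\log T)$. It is $O(r_T)$ when $\Delta\asymp r_T$ and $\liminf mh>0$.

Conversely, for any placement, some grid point is at distance at least $1/(2m)-\Delta$ from all anchors. Along any sequence with $mh\to0$, this distance is eventually at least $1/(3m)$. Theorem 2, applied to the run reaching that point, provides models in which

$$R_T\ge\min\big\{\bar\sigma,\ \Delta e^{\gamma/(3mh)}\big\}$$

with probability tending to one. Since $\Delta\ge T^{-q}$, the right side equals $\bar\sigma$ when $m\le\gamma/(3qh\log T)$. When $\Delta\asymp r_T$, its ratio to $r_T$ tends to infinity. This proves Corollary 1.

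For Corollary 2(a), the last part of Lemma A.2 allows $\pi=CM\omega_T$ in Theorem 1(b), with a constant that does not depend on $\theta$ or $M$.

For Corollary 2(b), a single anchor leaves a run of length at least $1/2$. If $N_0$ is large, then for all $N_0\le N\le T^q$ and all large $T$,

$$\Delta\le\bar\sigma\le\Delta\exp\{\gamma\min(N,1/h)/2\}.$$

Theorem 2 then gives $D\ge\bar\sigma$ with probability tending to one, in a model belonging to $\mathcal P(88\theta N)\subseteq\mathcal P(M)$. □
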